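\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\PP}{\mathcal P}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\Hk}{\mathcal H_k}

\title{Universal Hypothesis Testing with One Chernoff Bound:\\
A Short Proof that Kernel Tests Are Asymptotically Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Chen, Yang, and Chen showed that a goodness-of-fit test based on the Maximum Mean Discrepancy (MMD) attains, at any fixed level, the best possible type-II error exponent against every alternative. Their proof rests on Sanov's theorem and on the metrization of weak convergence by the MMD. We give a short proof that uses neither. The acceptance region lies in a half-space, whose probability is bounded by Markov's inequality, and the Hahn--Banach theorem shows that a single half-space comes arbitrarily close to the optimal exponent. The proof holds for bounded measurable characteristic kernels on any measurable space. It also gives the optimal exponents of the kernel two-sample tests, with no two-sample version of Sanov's theorem.
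\end{abstract}

\section{Introduction}
Suppose that $n$ independent observations are to be tested against a model $P$, at a fixed level. If the alternative $Q$ is known, the smallest type-II error probability decays exponentially, at the rate of the Kullback--Leibler Divergence (KLD) $D(P\|Q)$. Universal hypothesis testing asks for one test that has this rate for all $Q$ at once. Hoeffding \cite{Hoeffding} found such a test on finite alphabets.

Zhu, Chen, Yang, and Chen \cite[Theorem~3]{Zhu19} showed that on a locally compact Polish space it is enough to threshold the Maximum Mean Discrepancy (MMD) between $P$ and the empirical measure. They treat the acceptance region as a shrinking weak neighborhood of $P$ and estimate its probability by a large deviation principle on the space of measures. Much less is needed. An MMD ball is an intersection of half-spaces, and we discard all of them but one.

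\medskip\noindent{\bf Contributions.}
We prove the main theorem of \cite{Zhu19} for the same test and threshold, under weaker hypotheses (Theorem~\ref{thm:main}). Beyond basic probability and the definition of the MMD, the proof quotes two textbook results: the Hahn--Banach theorem, for the exponent, and McDiarmid's inequality, for the level. It uses no large deviation principle, no topology on measures, and no compactness or semicontinuity of the KLD.

The same two steps, a Chernoff bound and a Hahn--Banach extension, recover the two-sample results \cite[Theorems~4, 7, and~8]{Zhu19}. They also give a variant of the result in \cite{Zhu19} on the Kernel Stein Discrepancy (KSD).

\medskip\noindent{\bf Paper Outline.}
Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:related} discusses earlier proofs. The proof of the main theorem is complete at the end of Section~\ref{sec:simple}. The rest of Section~\ref{sec:mmd} and Sections~\ref{sec:ksd} and~\ref{sec:two} apply the method to the other tests. Section~\ref{sec:conclusion} concludes.

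\section{Problem}\label{sec:problem}
Let $\X$ be a measurable space, $\PP$ its set of probability measures, and $\B$ the vector space of bounded measurable real functions on it. Logarithms are natural. We write
\[
Pg=\int g\,dP,\qquad \Lambda_Q(g)=\log Qe^{g}.
\]
By H\"older's inequality, $\Lambda_Q$ is convex on $\B$. If $P\ll Q$ and $r=dP/dQ$, then $D(P\|Q)=P\log r$; otherwise $D(P\|Q)=\infty$. The negative part of $\log r$ is always $P$-integrable, since $r\log r\ge-1/e$.

We observe $x^n=(x_1,\dots,x_n)$, i.i.d.\ from an unknown $Q\in\PP$, and test $H_0:Q=P$ against $H_1:Q\ne P$. A test has level $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ when $Q=P$. Its type-II error probability $\beta_n$ is the probability that it accepts under a given $Q\ne P$. The following classical bound \cite{CT,DZ} limits every test.

\begin{lemma}[Converse part of the Chernoff--Stein lemma]\label{lem:converse}
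Let a possibly randomized test accept $x^n$ with probability $a_n(x^n)$. If $\liminf_n P^na_n>0$, then $\beta_n=Q^na_n$ satisfies $\limsup_n-\frac1n\log\beta_n\le D(P\|Q)$.
\end{lemma}
\begin{proof}
Assume $D=D(P\|Q)<\infty$. Fix $\epsilon>0$ and let $E_n=\{dP^n/dQ^n\le e^{n(D+\epsilon)}\}$. Then $P^n(a_n1_{E_n})\le e^{n(D+\epsilon)}\beta_n$. The left side has a positive lower limit, because $P^n(E_n)\to1$ by the law of large numbers.
\end{proof}

\noindent{\bf Problem Statement.}
Given $P$ and $\alpha$, find a test that has level $\alpha$ for every $n$ and satisfies $-\frac1n\log\beta_n\to D(P\|Q)$ for every $Q\neq P$.

\section{Related Work}\label{sec:related}
The proof in \cite{Zhu19} and in its journal version \cite{Zhu21} combines Sanov's theorem on Polish spaces, the weak lower semicontinuity of the KLD, and the statement that every bounded continuous characteristic kernel metrizes weak convergence. Simon-Gabriel et al.\ \cite{SG} later showed that this last statement can fail on noncompact spaces, although it holds for the Gaussian and Laplacian kernels. The argument of \cite{Zhu19} can be mended by using the weak compactness of the sublevel sets of the KLD, but it then still depends on Sanov's theorem.

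Grootveld, Chen, and Gandikota \cite{GCG} give streamlined proofs of the one- and two-sample exponents for tests based on the empirical KLD. Ramdas \cite{Ramdas} obtains the exponents for a betting test. These results on the type-II exponent use the method of types and concern finite alphabets. In statistics the criterion is known as Hodges--Lehmann optimality, and Nikitin \cite{Nikitin} established it for the Kolmogorov test.

Our ingredients have a long history. The half-space bound is Chernoff's \cite{Chernoff}. Lemma~\ref{lem:functional} is one half of the Donsker--Varadhan formula \cite{DV} in its form for linear functionals, which also appears as one step in a standard proof of Sanov's theorem \cite[Lemma~6.2.13]{DZ}. The closest precedent for Lemma~\ref{lem:dual} is the work of Dupuis and Mao \cite{DM}. Their Theorem~2.4 yields it for determining classes of continuous functions on a Polish space, by way of inf-convolution duality, tightness, and semicontinuity. Variational formulas for the KLD restricted to a kernel space also underlie \cite{KALE}. We prove both lemmas directly. The contribution here is the reduction of the testing theorems to such a formula, together with its derivation by one algebraic extension. We have not seen this route taken before.

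\section{Maximum Mean Discrepancy Based Goodness-of-Fit Tests}\label{sec:mmd}
In this section, $k$ is a jointly measurable positive definite kernel on $\X$ with $0\le k\le K$, where $K>0$. Let $\Hk$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$. Each $f\in\Hk$ is measurable and satisfies $|f|\le\sqrt K\|f\|$. Hence $\Hk\subset\B$, and each $P\in\PP$ has a mean embedding $\mu(P)\in\Hk$, defined by $Pf=\langle f,\mu(P)\rangle$. The MMD is $d_k(P,Q)=\|\mu(P)-\mu(Q)\|$, so that
\begin{equation}\label{eq:cs}
|Pf-Qf|\le\|f\|\,d_k(P,Q),\qquad f\in\Hk.
\end{equation}
A set $\F\subset\B$ \emph{determines} $P$ if the only $R\in\PP$ with $Rf=Pf$ for all $f\in\F$ is $R=P$. The kernel is \emph{characteristic} if $\Hk$ determines every $P\in\PP$.

These are the two results that we quote.

\begin{theorem}[Hahn--Banach {\cite[Theorem~III.5]{RS}}]\label{thm:hb}
Let $V$ be a real vector space and $\varphi:V\to\mathbb R$ a convex function. A linear functional that is defined on a subspace and is at most $\varphi$ there extends to a linear functional that is at most $\varphi$ on $V$.
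\end{theorem}

\begin{theorem}[McDiarmid \cite{McD}]\label{thm:mcd}
Let $T$ be a measurable function of finitely many independent random variables that changes by at most $c_i$ when only the $i$th variable changes. Then $\mathbf P(T\ge\mathbf ET+t)\le\exp(-2t^2/\sum_ic_i^2)$ for $t>0$.
\end{theorem}

The next two lemmas supply the half-space.

\begin{lemma}\label{lem:functional}
Let $L:\B\to\mathbb R$ be linear, let $b<\infty$, and suppose that $Lg\le b+\Lambda_Q(g)$ for all $g\in\B$. Then $L$ is integration against some $R\in\PP$ with $D(R\|Q)\le b$.
\end{lemma}
\begin{proof}
We apply the hypothesis to three kinds of functions.

\emph{Multiples.} For $t>0$ we have $tLg\le b+t\sup g$. Letting $t\to\infty$, for both $g$ and $-g$, gives $\inf g\le Lg\le\sup g$. Thus $R(A):=L1_A$ is a finitely additive probability.

\emph{Indicators.} Taking $g=t1_A$ gives $tR(A)\le b+\log(1+e^tQ(A))$. If $Q(A_j)\to0$, then $\limsup_jR(A_j)\le b/t$ for all $t>0$, so $R(A_j)\to0$. Hence $R$ is countably additive (take $A_j\downarrow\varnothing$) and $R\ll Q$. The identity $Lg=Rg$ passes from simple functions to $\B$ by uniform approximation.

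\emph{The log-density.} Let $r=dR/dQ$, and let $g_j$ be $\log r$ clipped to $[-j,j]$. Since $e^{g_j}\le r+e^{-j}$, we get $Rg_j\le b+\log(1+e^{-j})$. By monotone convergence of the positive and negative parts, $Rg_j\to D(R\|Q)$.
\end{proof}

\begin{lemma}\label{lem:dual}
If a linear subspace $\F\subset\B$ determines $P$, then for every $Q\in\PP$,
\[
\sup_{f\in\F}\,\{Pf-\Lambda_Q(f)\}\ge D(P\|Q).
\]
\end{lemma}
\begin{proof}
Call the supremum $b$ and assume that it is finite. By Theorem~\ref{thm:hb}, the functional $f\mapsto Pf$ on $\F$ extends to a linear $L\le b+\Lambda_Q$ on $\B$. By Lemma~\ref{lem:functional}, $L$ is given by some $R\in\PP$ with $D(R\|Q)\le b$. As $R$ agrees with $P$ on $\F$, it equals $P$.
\end{proof}

The level comes from the usual bounded-differences estimate (cf.\ \cite{Gretton}). We include weights so that it serves for one or two samples.

\begin{lemma}\label{lem:level}
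Let $z_1,\dots,z_N$ be i.i.d.\ $\sim P$, and let $w_i$ be real numbers with $v=K\sum_iw_i^2>0$. Then $T=\|\sum_iw_i(k(z_i,\cdot)-\mu(P))\|$ exceeds $\sqrt v\,(1+\sqrt{-\log\alpha})$ with probability at most $\alpha$.
\end{lemma}
\begin{proof}
The summands are independent and centered, so $\mathbf ET^2=\sum_iw_i^2(\mathbf Ek(z_i,z_i)-\|\mu(P)\|^2)\le v$ and $\mathbf ET\le\sqrt v$. Since $0\le k\le K$, we have $\|k(z,\cdot)-k(z',\cdot)\|^2\le2K$. Apply Theorem~\ref{thm:mcd} with $c_i^2=2Kw_i^2$ and $t=\sqrt{-v\log\alpha}$.
\end{proof}

\subsection{Simple Kernel Tests}\label{sec:simple}
Let $\hat Q_n=\frac1n\sum_i\delta_{x_i}$. The simple kernel test accepts when $d_k(P,\hat Q_n)\le\gamma_n$.

\begin{theorem}\label{thm:main}
Assume that $\Hk$ determines $P$, as it does when $k$ is characteristic. Let $\gamma_n\to0$ and $\gamma_n\ge\sqrt{K/n}\,(1+\sqrt{-\log\alpha})$. Then
\begin{enumerate}
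\item under $H_0$, $P^n\big(d_k(P,\hat Q_n)>\gamma_n\big)\le\alpha$ for every $n$;
\item under $H_1$, $\displaystyle\lim_{n\to\infty}-\frac1n\log Q^n\big(d_k(P,\hat Q_n)\le\gamma_n\big)=D(P\|Q)$.
\end{enumerate}
\end{theorem}

Theorem~3 of \cite{Zhu19} is the case in which $\X$ is locally compact Polish, $k$ is continuous and characteristic, $D(P\|Q)<\infty$, and $\gamma_n=\sqrt{2K/n}\,(1+\sqrt{-\log\alpha})$.

\begin{proof}
Part 1 is Lemma~\ref{lem:level} with $w_i=1/n$. For part 2, fix $f\in\Hk$. By \eqref{eq:cs}, acceptance implies $\sum_if(x_i)\ge n(Pf-\gamma_n\|f\|)$. Markov's inequality for $\exp\sum_if(x_i)$, whose mean is $e^{n\Lambda_Q(f)}$, gives
\begin{equation}\label{eq:chernoff}
-\frac1n\log\beta_n\ge Pf-\Lambda_Q(f)-\gamma_n\|f\|.
\end{equation}
Let $n\to\infty$ and then take the supremum over $f$. By Lemma~\ref{lem:dual}, the lower limit of the left side is at least $D(P\|Q)$. By part 1 and Lemma~\ref{lem:converse}, its upper limit is at most $D(P\|Q)$.
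\end{proof}

\subsection{Kernel Two-Sample Tests}\label{sec:twosample}
To avoid integrating against $P$, one may draw $y^m$ i.i.d.\ $\sim P$, independently of $x^n$, and form its empirical measure $\hat P_m$. The test of \cite{Gretton} accepts when $d_k(\hat P_m,\hat Q_n)\le\gamma_{m,n}$. We allow any thresholds with
\begin{equation}\label{eq:threshold}
\gamma_{m,n}\ge\sqrt{K/m+K/n}\,\big(1+\sqrt{-\log\alpha}\big),\qquad\gamma_{m,n}\to0\ \text{ as }m,n\to\infty.
\end{equation}
This includes the choice $(\sqrt{K/m}+\sqrt{K/n})(2+\sqrt{-2\log(\alpha/2)})$ of \cite{Zhu19}. Write $\beta_{m,n}$ for the probability of acceptance under $P^m\times Q^n$.

\begin{theorem}\label{thm:unbalanced}
Assume that $\Hk$ determines $P$ and that \eqref{eq:threshold} holds. Then the test has level $\alpha$ for all $m,n$. If $m/n\to\infty$ as $n\to\infty$, then $-\frac1n\log\beta_{m,n}\to D(P\|Q)$.
\end{theorem}
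\begin{proof}
For the level, use Lemma~\ref{lem:level} with $m$ weights $1/m$ and $n$ weights $-1/n$. The terms $\mu(P)$ cancel. Next, fix $f\in\Hk$. Acceptance implies $\hat Q_nf-\hat P_mf\ge-\gamma_{m,n}\|f\|$, so for any $t>0$ Markov's inequality gives
\begin{equation}\label{eq:chernoff2}
-\frac1t\log\beta_{m,n}\ge-\frac mt\Lambda_P\Big(-\frac tmf\Big)-\frac nt\Lambda_Q\Big(\frac tnf\Big)-\gamma_{m,n}\|f\|.
\end{equation}
Take $t=n$. The function $u\mapsto\Lambda_P(uf)$ vanishes at $0$ and has derivative $Pf$ there, so the right side tends to $Pf-\Lambda_Q(f)$. Lemma~\ref{lem:dual} gives the lower bound. Lemma~\ref{lem:converse} gives the upper bound, with $y^m$ regarded as the randomization of the test.
\end{proof}

For $m,n\ge2$, the unbiased statistics $d_u^2$ are obtained from $d_k^2$ by replacing $n^{-2}\sum_{i,j}k(x_i,x_j)$ with the average over $i\ne j$, and likewise for $y^m$.

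\begin{corollary}
Theorems~\ref{thm:main} and~\ref{thm:unbalanced} also hold for the tests that accept when $d_u^2(P,\hat Q_n)\le\gamma_n^2+K/n$ and when $d_u^2(\hat P_m,\hat Q_n)\le\gamma_{m,n}^2+K/m+K/n$, respectively.
\end{corollary}
\begin{proof}
We argue as in \cite{Zhu19}. The replacement changes the statistic by $1/n$ times the difference of the off-diagonal and diagonal averages, both of which lie in $[0,K]$. Hence $|d_u^2-d_k^2|\le\delta$, where $\delta=K/n$ or $K/m+K/n$. With $\gamma$ the corresponding threshold, the acceptance region lies between $\{d_k\le\gamma\}$ and $\{d_k\le\sqrt{\gamma^2+2\delta}\}$, and the theorems apply to both.
\end{proof}

\subsection{Remarks}
\noindent{\bf Why the Proof Is Short.}
Sanov's upper bound must handle every closed set of measures. This calls for a compactness and covering argument, or for counting types and passing to a limit over partitions. One must then show that the infimum of the KLD over a shrinking MMD ball tends to $D(P\|Q)$. In \eqref{eq:chernoff}, the function $f$ is fixed before $n$ grows, and the radius enters only through $\gamma_n\|f\|$. Neither step arises.

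\medskip\noindent{\bf Necessity of the Hypothesis.}
Suppose that $\mu(R)=\mu(P)$ for some $R\ne P$, and put $Q=(P+R)/2$. Then $0<D(P\|Q)\le\log2$, but $d_k(P,\hat Q_n)=d_k(Q,\hat Q_n)$, so $\beta_n\ge1-\alpha$ by Lemma~\ref{lem:level}. The test of Theorem~\ref{thm:main} is therefore universally optimal exactly when $\Hk$ determines $P$.

\section{Kernel Stein Discrepancy Based Goodness-of-Fit Tests}\label{sec:ksd}
Lemma~\ref{lem:dual} also applies to the KSD tests of \cite{CSG,LLJ}. The hypotheses below differ from those of \cite[Theorem~5]{Zhu19}, so we obtain a variant of that result. Nothing else in the paper depends on it.

Let $\X=\mathbb R^d$. Let $P$ have a positive $C^1$ density $p$ whose score $s=\nabla\log p$ grows at most polynomially and satisfies $P|s|^2<\infty$. Let $k(x,y)=\int e^{i\omega\cdot(x-y)}\rho(\omega)\,d\omega$, where $\rho$ is even, has a positive lower bound on each compact set, and satisfies $\int(1+|\omega|^2)\rho<\infty$. Gaussian and inverse multiquadric kernels are examples.

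Vector fields $g\in\Hk^d$ are bounded and $C^1$, and derivatives of $k$ reproduce their derivatives \cite[Section~4.3]{SC}. Thus
\[
Sg(x):=s(x)\cdot g(x)+\operatorname{div}g(x)=\langle g,\xi_x\rangle,\qquad\xi_x=s(x)k(x,\cdot)+\nabla_xk(x,\cdot),
\]
with $\|\xi_x\|^2=|s(x)|^2\int\rho+\int|\omega|^2\rho$. The test statistic is $d_S(P,\hat Q_n)=\|\frac1n\sum_i\xi_{x_i}\|$. The idea of separating $P$ from other measures by the bounded functions among the $Sg$ is due to Barp et al.\ \cite{Barp}, who allow faster growth of $s$. We prove the case that we need.

\begin{theorem}\label{thm:ksd}
Let $\gamma_n\to0$ and $n\gamma_n\to\infty$. The test that accepts when $d_S^2(P,\hat Q_n)\le\gamma_n$ has type-I error probability tending to $0$, and $-\frac1n\log\beta_n\to D(P\|Q)$ for every $Q\ne P$.
\end{theorem}
\begin{proof}
For $g\in\Hk^d$, both $pg$ and $\operatorname{div}(pg)=p\,Sg$ are integrable. Integrating by parts against expanding cutoffs gives $P(Sg)=0$. So $\xi_x$ is centered under $P$, and $\mathbf Ed_S^2=P\|\xi\|^2/n$ under $H_0$. Markov's inequality gives the first claim, and Lemma~\ref{lem:converse} bounds the exponent from above.

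Let $G$ be the space of real Schwartz vector fields whose Fourier transforms $\hat g$ have compact support. Then $G\subset\Hk^d$ because $\int|\hat g|^2/\rho<\infty$, and $\F=S(G)\subset\B$ because $s$ grows polynomially. For $f=Sg\in\F$, acceptance implies $\hat Q_nf\ge Pf-\sqrt{\gamma_n}\|g\|$. Hence \eqref{eq:chernoff} holds with $\sqrt{\gamma_n}\|g\|$ in place of $\gamma_n\|f\|$. By Lemma~\ref{lem:dual}, it remains to check that $\F$ determines $P$.

Suppose that $R(Sg)=0$ for all $g\in G$. The map $g\mapsto R(Sg)$ is continuous on the Schwartz space, in which $G$ is dense. It therefore vanishes on $C_c^\infty$ fields and, by mollification, on $C_c^1$ fields. Taking $g=\psi/p$ gives $\int(\operatorname{div}\psi)\,p^{-1}dR=0$ for every $C_c^\infty$ field $\psi$. The locally finite measure $p^{-1}dR$ thus has zero distributional gradient and is a multiple of Lebesgue measure. So $R=P$.
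\end{proof}

\section{General Two-Sample Problem}\label{sec:two}
We return to the setting of Section~\ref{sec:twosample}, now with $k$ characteristic and both distributions unknown. Let $N=m+n\to\infty$ with $m/N\to c\in(0,1)$, and put
\[
D^*=\inf_{R\in\PP}\,\{cD(R\|P)+(1-c)D(R\|Q)\}.
\]

\subsection{Extended Variational Bound}
The following lemma takes the place of the extended Sanov theorem of \cite{Zhu19} and of the compactness argument that accompanies it. For $g,h\in\B$, let
\[
\Lambda(g,h)=c\,\Lambda_P\Big(\frac gc\Big)+(1-c)\,\Lambda_Q\Big(\frac h{1-c}\Big).
\]

\begin{lemma}\label{lem:dual2}
$\sup_{f\in\Hk}\{-\Lambda(-f,f)\}\ge D^*$.
\end{lemma}
\begin{proof}
Call the supremum $b$ and assume that it is finite. On the subspace $\{(-f,f):f\in\Hk\}$ of $\B\times\B$, the zero functional is at most the convex function $b+\Lambda$. Extend it by Theorem~\ref{thm:hb}, and write the extension as $(g,h)\mapsto L_1g+L_2h$. Then $L_1=L_2$ on $\Hk$, and evaluation at $(cg,(1-c)h)$ gives
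\[
c\,[L_1g-\Lambda_P(g)]+(1-c)\,[L_2h-\Lambda_Q(h)]\le b,\qquad g,h\in\B.
\]
The suprema $b_1,b_2$ of the two brackets are nonnegative and satisfy $cb_1+(1-c)b_2\le b$, so both are finite. By Lemma~\ref{lem:functional}, $L_1$ and $L_2$ are given by $R_1,R_2\in\PP$ with $D(R_1\|P)\le b_1$ and $D(R_2\|Q)\le b_2$. Since $k$ is characteristic, $R_1=R_2$. Hence $D^*\le b$.
\end{proof}

\subsection{Exact and Optimal Error Exponent}
A two-sample test has asymptotic level $\alpha$ if, for each $R\in\PP$, its rejection probability under $R^N$ has upper limit at most $\alpha$.

\begin{theorem}\label{thm:balanced}
Every two-sample test of asymptotic level $\alpha$ satisfies $\limsup-\frac1N\log\beta_{m,n}\le D^*$. Under \eqref{eq:threshold}, the test that accepts when $d_k(\hat P_m,\hat Q_n)\le\gamma_{m,n}$ has level $\alpha$ and satisfies $-\frac1N\log\beta_{m,n}\to D^*$.
\end{theorem}
\begin{proof}
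The upper bound is a change of measure, as in Lemma~\ref{lem:converse} and \cite{Zhu19}. Take any $R$ with $I=cD(R\|P)+(1-c)D(R\|Q)<\infty$, and fix $\epsilon>0$. Let $E$ be the event that $dR^N/d(P^m\times Q^n)\le e^{N(I+\epsilon)}$. The law of large numbers gives $R^N(E)\to1$. For the acceptance event $A$,
\[
e^{N(I+\epsilon)}\beta_{m,n}\ge R^N(A\cap E)\ge1-\alpha-o(1).
\]
So the upper limit is at most $I+\epsilon$. Now take the infimum over $\epsilon$ and $R$.

The level of the kernel test was established in Theorem~\ref{thm:unbalanced}. With $t=N$, the right side of \eqref{eq:chernoff2} tends to $-\Lambda(-f,f)$, and Lemma~\ref{lem:dual2} gives the matching lower bound.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
The kernel tests are optimal because acceptance forces the empirical mean of each function in a determining linear space to approach its null value. Continuity of the kernel, the topology of the sample space, and weak convergence play no part.

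The bound \eqref{eq:chernoff} holds for every $n$. If $\log(dP/dQ)$ differs by a constant from some $f\in\Hk$, it reads $\beta_n\le\exp(-nD(P\|Q)+n\gamma_n\|f\|)$. In general the Hahn--Banach argument does not bound the norm of a nearly optimal $f$. Like the original proof, it then gives the exponent without a rate of convergence.

\end{document}
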